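\documentclass[12pt]{amsart}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{float}
\usepackage{tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\skw}{\operatorname{skw}}
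\newcommand{\dev}{\operatorname{dev}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\trans}{\mathsf{T}}

\begin{document}

\title[Linear-Cost Preconditioning and Hardness]{Cell-Centered Nearly
Incompressible Elasticity: Linear-Cost Preconditioning on Fixed Polycubes and
Hardness on General Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local elimination in the multipoint stress control volume method leaves a positive
definite system for the displacement. Its volumetric constraint is that of the
$Q_1$--$P_0$ element, which has spurious pressure modes and no uniform inf--sup
constant. We prove two results on the cost of solving this system on uniform
Cartesian grids with a clamped boundary. First, for dyadic refinements of a fixed
Lipschitz polycube in two or three dimensions and a shear modulus of bounded
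contrast, we construct a preconditioner whose condition number is bounded
independently of the mesh size and of the Lam\'e coefficient $\lambda\ge0$, which may
vary arbitrarily from cell to cell. On $N$ cells it is applied in $O(N)$ arithmetic
operations. The setup also takes $O(N)$ operations, using Strassen's algorithm in
three dimensions. Second, in three dimensions, solving a general consistent integer
linear system reduces to one elasticity solve as soon as either the polycube or the
shear contrast is unrestricted. In either class, a solver of cost $N^\alpha$ with
$\alpha<4/3$, up to logarithms of the moduli and the tolerance, would solve all sparse
integer systems with polynomially bounded entries and solution in subquadratic time.
\end{abstract}

\maketitle

\section{Introduction}

Multipoint stress methods approximate linear elasticity in mixed form and eliminate
the stress around each mesh vertex \cite{akny}. In the control volume method of Fu
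and Zhao \cite{fuzhao} the rotation can be eliminated as well, which leaves a symmetric
positive definite system with one displacement vector per cell. The value of this
reduction depends on whether the system can be solved at a cost proportional to its
size when the material, or some part of it, is nearly incompressible.

Fu and Zhong \cite{fuzhong} split the reduced energy into shear and volumetric parts
and built a two-grid preconditioner that respects the volumetric kernel. They bound
its condition number independently of $\lambda/\mu$ for each fixed pair of grids.
Their analysis concerns constant coefficients on a square or cube, uses exact coarse
solves, and assumes a discrete Korn inequality in three dimensions. Discontinuous
coefficients are studied experimentally, and multilevel methods are left for later
work.

Uniformity in the mesh size meets a specific obstacle. The volumetric operator is the
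divergence of the $Q_1$--$P_0$ element on the dual grid. This element has spurious
pressure modes, whose number grows under refinement in three dimensions, and its
inf--sup constant degenerates even after they are removed
\cite{sani,johnsonpitkaranta,pitkaranta}. The reciprocal of this constant enters the
bound in \cite[Theorem~4.12]{fuzhong}. The mesh-uniform multigrid and Schwarz theories
of \cite{schoberl,farrell,dohrmannwidlund} require a uniformly stable pair. Recent
solvers for weakly symmetric formulations treat stable mixed elements \cite{leepark}
or a stabilized variant of the control volume method \cite{weizhao}.

Our first result is that the unmodified scheme nevertheless has an optimal solver.
Fix a Lipschitz polycube in two or three dimensions, clamp its boundary, and refine
its grid dyadically to $N$ cells. Theorem~\ref{thm:main} gives a symmetric positive
definite preconditioner $B$ for the reduced matrix $A$ with
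\[
 \kappa(BA)\le C\,\frac{\max\mu}{\min\mu},
\]
where $C$ depends only on the polycube. The cellwise values of $\lambda\ge0$ are
arbitrary, and their jumps need not follow any coarse grid. An application of $B$
costs $O(N)$ operations. So does the setup, provided that in three dimensions dense
blocks are processed by Strassen's algorithm. With classical elimination the
three-dimensional setup costs a polylogarithmic factor more.

The construction reduces the displacement problem to a scalar least-squares problem
for the pressure. We treat the latter by a form of nested dissection \cite{george} in
which the two halves of a box overlap slightly and are tied together only on a sparse
set of grid lines. These lines determine the spurious modes, and there are few enough
of them to be eliminated exactly. Wirebasket spaces come from iterative substructuring
\cite{dsw,toselliwidlund}. Partial assembly followed by averaging comes from FETI-DP
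and BDDC \cite{toselliwidlund,msd}, and separators are also compressed to edges in
\cite{hoying}. As in multilevel BDDC \cite{msd}, our bound is a product of one factor
per level. We weight the local energies so that this product converges, for every
distribution of $\lambda$.

Our second result explains why the first one fixes the domain and bounds the shear
contrast. On a three-dimensional polycube with many handles, the spurious modes can be
made to satisfy any prescribed integer linear equations.
Theorem~\ref{thm:hard} uses this to reduce a general consistent integer system to one
approximate elasticity solve. One may take constant coefficients on a Lipschitz
polycube, or a cube made of two materials with the same Poisson ratio. For systems with
polynomially bounded entries and solution, a robust solver of cost $N^\alpha$ in either
class would give cost $s^{3\alpha/2}$ for $s$ nonzero entries and $n^{2\alpha}$ for dense
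$n\times n$ systems, up to logarithms. The best bound we know for such sparse systems
is quadratic, by conjugate gradients in exact arithmetic and by \cite{kelner} in bit
operations. Solving dense systems in nearly quadratic time is a long-standing open
problem \cite{dnr}. The same construction shows, unconditionally, that the inf--sup
constant can be exponentially small in $N$.

Reductions of this kind originate with Kyng and Zhang \cite{kyngzhang}, who treated
trusses among other families, and were extended to simplicial Laplacians in
\cite{dkgz}. We follow their use of binary expansions to simplify coefficients. Their
constructions may choose the underlying graph or complex. Here the grid is uniform,
the scheme is fixed, and the data must be encoded in the shape of a region.

Both results are statements about operation counts in exact arithmetic. The constants
in the first are very large, and we report no computations. The second is a reduction
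and does not give an unconditional lower bound on running time.

Section~\ref{sec:model} recalls the discretization. The preconditioner is defined in
Section~\ref{sec:pre} and analyzed in Section~\ref{sec:analysis}.
Section~\ref{sec:hard} contains the reduction from general linear systems.

\section{Model problem and cell-centered discretization}
\label{sec:model}

We describe the scheme of \cite{fuzhao,fuzhong} with cellwise constant Lam\'e
coefficients $\mu>0$ and $\lambda\ge0$, and then factor its volumetric operator.

\subsection{Grids and the reduced operator}

Let $d\in\{2,3\}$. The continuous problem is
\[
 \Acal\sigma=\nabla u-\gamma,\quad -\dv\sigma=f,\quad \skw\sigma=0
 \quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\]
where $\gamma$ is skew-symmetric and
\[
 \Acal\tau:\tau=\frac{|\dev\tau|^2}{2\mu}+\frac{(\tr\tau)^2}{d(d\lambda+2\mu)} .
\]
We rescale the grid so that its cells are the unit cubes $z+[0,1]^d$, $z\in\Z^d$. This
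only multiplies the reduced matrix by a scalar. A \emph{polycube} $\Omega$ is a
connected Lipschitz domain whose closure is a finite union of cells. Its cells,
$(d-1)$-dimensional faces and vertices form the sets $\T$, $\F$ and $X$, and $N=|\T|$.
The Lipschitz property implies that the cells around each vertex are connected through
faces.

A cell $M$ has center $x_M$ and faces $F_i^\pm$ normal to the $i$th axis. Each face $F$
carries the normal $n_F$ that points in the positive coordinate direction.
Displacements $v\in U=(\R^d)^\T$ are extended by zero, and $\jump v_F=v^+-v^-$. We write
$|\cdot|$ for Euclidean norms and put
\[
 \norm v_1^2=v^\trans Jv=\sum_{F\in\F}|\jump v_F|^2,
 \qquad \norm f_{-1}^2=f^\trans J^{-1}f .
\]

The interaction region $\D_a$ of a vertex $a$ is the union of the corner subcells of
side $1/2$ at $a$. A local stress $\tau\in\Sigma_a$ is constant on each subcell and has
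one traction vector $\tau n_F$ for each face $F\ni a$, shared by the adjacent
subcells. Let $\widehat\Sigma_a$ be the subspace on which $\int_{\D_a}\skw\tau=0$, and set
\[
 b_a(\tau,v)=-2^{1-d}\sum_{F\ni a}\tau n_F\cdot\jump v_F .
\]
Eliminating the stress and the rotation, which is constant on each $\D_a$, gives
$Au=f$ with
\begin{equation}
 v^\trans Av=\sum_{a\in X}A_a(v),\qquad
 A_a(v)=\sup_{0\ne\tau\in\widehat\Sigma_a}
        \frac{b_a(\tau,v)^2}{(\Acal\tau,\tau)_{\D_a}} .
 \label{eq:A}
\end{equation}
This is \cite[Lemma~4.2]{fuzhong}, whose proof does not use that the coefficients are
constant. We do not consider the $\mu$-weighted rotation space used in one experiment
of that paper.

\subsection{Volumetric operator and face sums}

For $p\in\R^X$ and a vertex, edge, face or cell $G$, let $p(G)$ be the sum of $p$ over
the vertices of $G$. Define $S:\R^X\to\R^\F$, $\partial:\R^\F\to U$ and $D:U\to\R^X$ by
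\[
 (Sp)_F=p(F),\qquad (\partial g)_{M,i}=g_{F_i^+}-g_{F_i^-},\qquad D^\trans=\partial S .
\]
Then $b_a(I,v)=2^{1-d}(Dv)_a$, so $D$ is the unweighted volumetric operator of
\cite{fuzhong}. Summation by parts gives the first two of the following relations. The
third holds because opposite faces partition the vertices of a cell:
\begin{equation}
 \partial\one=0,\qquad \norm{\partial g}_{-1}\le|g|,\qquad
 p(F_i^\pm)=\tfrac12p(M)\pm\tfrac12(D^\trans p)_{M,i}.
 \label{eq:basic}
\end{equation}
The bulk modulus enters through the positive diagonal matrices $K$ and $V=K^{-1}$,
where
\begin{equation}
 V_a=d\,2^{d-2}\sum_{M\ni a}\frac1{d\lambda_M+2\mu_M}.
 \label{eq:V}
\end{equation}

In three dimensions $S$, and hence $D^\trans$, annihilates every function
\[
 (-1)^{x_1+x_2+x_3}\bigl(\phi_1(x_1)+\phi_2(x_2)+\phi_3(x_3)\bigr).
\]
On a box these spurious modes are determined by their values on the edges of the box.
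This observation motivates the next section.

\section{A wirebasket preconditioner}
\label{sec:pre}

Fix a polycube $\Omega_0$, let $\Omega=2^L\Omega_0$, and normalize the coefficients so that
$1\le\mu\le\bar\mu$. We shall see that $A$ is equivalent to $J+D^\trans KD$. The inverse of
this matrix has the dual characterization
\begin{equation}
 f^\trans(J+D^\trans KD)^{-1}f=\min_{p\in\R^X}\Phi(f,p),\qquad
 \Phi(f,p)=\norm{f-D^\trans p}_{-1}^2+p^\trans Vp .
 \label{eq:dual}
\end{equation}
It therefore suffices to find a linear map $f\mapsto p$ that attains this minimum up
to a constant factor. We first recover the face sums of $p$, and then $p$ itself.

\subsection{Reconstruction of the face sums}

Let $Y_L$ be the lowest-order Raviart--Thomas space on $\Omega$ with zero normal trace.
We identify $y\in Y_L$ with its normal components $y_F$, extended by zero to all lattice
faces, and put
\[
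 |y|_1^2=\sum_F\sum_{j=1}^d(y_{F+e_j}-y_F)^2,\qquad
 \bar y_{M,i}=\tfrac12(y_{F_i^+}+y_{F_i^-}).
\]
Both $\norm v_1^2$ and $|y|_1^2$ are sums of scalar Dirichlet lattice Laplacians. We use
the standard fact that there are symmetric matrices $B_J$ and $B_Y$, spectrally
equivalent to their inverses uniformly in $L$, that can be applied in $O(N)$
operations. For each component one may take the auxiliary space preconditioner
$I+PB_{\rm BPX}P^\trans$ \cite{xu}. Here $B_{\rm BPX}$ is the optimal multilevel
preconditioner for conforming multilinear elements \cite{bpx,oswald}, and $P$ evaluates
at cell or face centers.

We define an exact right inverse $\Rc_L$ of the divergence on cell functions $\xi$ of
mean zero. Let $\Rc_0$ be any linear right inverse. For $L\ge1$, let $\xi_c$ be the
averages of $\xi$ over the cubes of side two that form the previous grid. The field
$2(\Rc_{L-1}\xi_c)(x/2)$ belongs to $Y_L$ and has divergence $\xi_c$. In each of these cubes
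add, by a fixed local linear rule, a field on its inner faces with divergence
$\xi-\xi_c$. Call the sum $\Rc_L'\xi$. With $Z=\dv B_Y\dv^\trans$, set
\begin{equation}
 \widetilde\Rc_L=\omega B_Y\dv^\trans\sum_{j=0}^{t-1}(I-\omega Z)^j,\qquad
 \Rc_L=\widetilde\Rc_L+\Rc'_L(I-\dv\widetilde\Rc_L).
 \label{eq:R}
\end{equation}
The damping $\omega$ and the number of steps $t$ depend only on $\Omega_0$ and are chosen
in Lemma~\ref{lem:G}. Since $\dv\Rc_L'=I$, we have $\dv\Rc_L=I$.

For $f\in U$, let $\pi$ be the cell function of mean zero such that
$\pi\cdot\xi=-f\cdot\overline{\Rc_L\xi}$ for all $\xi$ of mean zero. For each face choose
an adjacent cell $M\in\T$, write the face as $F_i^\pm$, and define
\begin{equation}
 (\G f)_{F_i^\pm}=\pi_M\pm\tfrac12f_{M,i}.
 \label{eq:G}
\end{equation}

\subsection{Overlapping dissection}

Given $g\in\R^\F$, we seek an approximate minimizer of
\[
 E(p;g)=\sum_{M\in\T}E_M(p;g),\qquad
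 E_M(p;g)=\sum_{F\subset M}(p(F)-g_F)^2+\sum_{x\in M\cap X}V_xp_x^2 .
\]
This functional lies between $|Sp-g|^2+p^\trans Vp$ and $2^d$ times that quantity.

Assume that $\Omega_0\subset[0,n_0]^d$ with $n_0$ a power of two, and put $s_0=2^Ln_0$.
Fix an absolute constant $s_*\ge4$ beyond which $s/(\log_2s)^6$ is increasing and at
least one. As long as $s_k>s_*$, define
\begin{align*}
 \epsilon_k&=(\log_2s_k)^{-2},\\
 m_k&=\text{the largest power of two not exceeding }\min\{\epsilon_k^3s_k,2^L\},\\
 s_{k+1}&=\text{the least multiple of $m_k$ not less than }(1+\epsilon_k)s_k/2,
\end{align*}
and let $H_k=2s_{k+1}-s_k$. Then $s_{k+1}\le(1+2\epsilon_k)s_k/2\le3s_k/4$. Consequently
$m_{k+1}$ divides $m_k$, and, with an absolute constant $C$,
\begin{equation}
 \sum_k\epsilon_k\le C,\qquad 2^ks_k\le Cs_0,\qquad m_k\le\epsilon_k^2H_k .
 \label{eq:param}
\end{equation}

We build a binary tree of boxes with root $[0,s_0]^d$. Generation $k$ turns cubes of
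side $s_k$ into cubes of side $s_{k+1}$ by $d$ successive splits, one in each direction.
A split of $Q$ in direction $i$ replaces its side $[r,r+s_k]$ by $[r,r+s_{k+1}]$ and
$[r+s_k-s_{k+1},r+s_k]$. The children $Q_1,Q_2$ thus overlap in a slab of width $H_k$.
Cubes of side at most $s_*$ are the leaves. The boxes split in generation $k$, their
children and $\overline\Omega$ are all unions of cubes of the lattice $m_k\Z^d$.

For each split, let $\theta_1$ be the continuous function of $x_i$ that equals one on
$Q\setminus Q_2$, vanishes on $Q\setminus Q_1$ and is affine on the slab. Put
$\theta_2=1-\theta_1$. Let $\T_Q$ be the set of cells of $\Omega$ in $Q$, and $X_Q$ the set of
their vertices. Starting from the weight one at the root, define
\begin{equation}
 w_{Q_j}(M)=w_Q(M)\bigl(\theta_j(x_M)+\epsilon_k\bigr),\qquad
 \E_Q(p)=\sum_{M\in\T_Q}w_Q(M)E_M(p;g).
 \label{eq:weights}
\end{equation}
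The \emph{wirebasket} of a box split in generation $k$ is
\[
 \Gamma_Q=\{x\in X_Q:\text{at least two coordinates of $x$ are divisible by }m_k\}.
\]
For a leaf, $\Gamma_Q=X_Q$.

Give each leaf $\ell$ its own vector $p^\ell\in\R^{X_\ell}$. The family $\hat p=(p^\ell)$ is
\emph{admissible} if, for every node $Q$ and every $x\in\Gamma_Q$, the values $p^\ell_x$
agree for all leaves $\ell$ below $Q$ with $x\in X_\ell$. The copies are averaged by
\[
 \Pi_\ell\hat p=p^\ell,\qquad
 \Pi_Q\hat p=\theta_1\Pi_{Q_1}\hat p+\theta_2\Pi_{Q_2}\hat p .
\]
This makes sense because $x\in X_Q$ and $\theta_j(x)>0$ imply $x\in X_{Q_j}$. Define
\begin{equation}
 \W g=\Pi_{\rm root}\hat p,\qquad
 \hat p=\text{the admissible minimizer of }\sum_\ell\E_\ell(p^\ell).
 \label{eq:W}
\end{equation}
The minimizer is unique since $V>0$, and $\W$ is linear. The tree, the weights and the
wirebaskets do not depend on the material.

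\subsection{Symmetric composition}

The map $\G$ recovers face sums only up to an additive constant. Let $\alpha(g)$ be the
minimizer of the scalar quadratic $\alpha\mapsto E(\W(g-\alpha\one);g-\alpha\one)$. Its leading
coefficient $E(\W\one;\one)$ is positive, so $\alpha(g)$ is a linear functional of $g$. Set
\begin{equation}
 \begin{aligned}
 \Pc f&=\W\bigl(\G f-\alpha(\G f)\one\bigr),\\
 B&=(I-D^\trans\Pc)^\trans B_J(I-D^\trans\Pc)+\Pc^\trans V\Pc .
 \end{aligned}
 \label{eq:B}
\end{equation}

\begin{algorithm}[H]
\caption{Application of the wirebasket preconditioner}
\label{alg:B}
\begin{algorithmic}[1]
\Require Residual $f\in U$; the factorization of the problem \eqref{eq:W}.
\State $g\gets\G f$
\State $p\gets\W(g-\alpha(g)\one)$
\State $v\gets B_J(f-D^\trans p)$
\State \Return $v+\Pc^\trans(Vp-Dv)$
\end{algorithmic}
\end{algorithm}

\section{Analysis of the preconditioner}
\label{sec:analysis}

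We first identify the reduced energy, then bound $\G$ and $\W$, and finally combine
the bounds through \eqref{eq:dual}. Unless stated otherwise, constants in this section
depend only on $\Omega_0$.

\subsection{The reduced energy with variable coefficients}

The two lemmas of this subsection hold on every polycube and for all coefficients,
with constants that depend only on $d$. Let $A_a^0$ be the local form \eqref{eq:A} for
$\lambda=0$ and $\mu=1/2$.

\begin{lemma}[Discrete Korn inequality]
\label{lem:korn}
For every $v\in U$ and $a\in X$ there is an infinitesimal rigid motion $r$, equal to zero
if $a\in\partial\Omega$, such that
\begin{equation}
 \sum_{M\ni a}|v_M-r(x_M)|^2\le CA_a^0(v).
 \label{eq:localkorn}
\end{equation}
Moreover, $\norm v_1^2\le C\sum_aA^0_a(v)$.
\end{lemma}

\begin{proof}
Let $j_F\in\{1,2\}$ be the number of cells of $\Omega$ adjacent to $F$. Then
$\norm\tau_{\D_a}^2=2^{-d}\sum_{F\ni a}j_F|\tau n_F|^2$, and $\widehat\Sigma_a$ is the orthogonal
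complement of the constant skew matrices. Hence
\[
 A^0_a(v)=2^{-d}\min_{\eta=-\eta^\trans}\sum_{F\ni a}
    j_F\bigl|2\jump v_F/j_F-\eta n_F\bigr|^2 .
\]
Suppose that this vanishes. Since the cells at $a$ are connected through faces,
$v_M=r(x_M)$ for one rigid motion $r$ with gradient $\eta$. The terms with $j_F=1$ show
that $r$ vanishes at the center of each boundary face containing $a$. A boundary vertex
lies on at least $d$ such faces. Their centers are distinct points of a sphere about
$a$, so no three of them are collinear, and $r=0$. There are finitely many local
configurations, and \eqref{eq:localkorn} follows.

Now regard $v$ as a function on the whole lattice, and let $\bar A_a$ be the
interior-vertex form at every $a\in\Z^d$. It vanishes for $a\notin X$, and
\eqref{eq:localkorn} gives $\bar A_a\le CA_a^0$ for $a\in X$. Let $G_a$ be the matrix whose
$j$th column is the mean of the $2^{d-1}$ jumps at $a$ in direction $j$. Minimizing over
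$\eta$ and summing gives
\[
 \sum_a\bar A_a(v)=\norm v_1^2-\sum_a|\skw G_a|^2 .
\]
The averaged centered differences commute, so summation by parts yields
$\sum_aG_a:G_a^\trans=\sum_a(\tr G_a)^2\ge0$. Therefore
$2\sum_a|\skw G_a|^2\le\sum_a|G_a|^2\le\norm v_1^2$.
\end{proof}

In particular, the shear stability assumed in \cite{fuzhong} need not be assumed here.
The next lemma adapts the separation of the spherical stress in
\cite[Lemma~4.3]{fuzhong} to variable coefficients. Let $A_a^+$ be the supremum in
\eqref{eq:A} taken over all of $\Sigma_a$.

\begin{lemma}[Separation of the volumetric energy]
\label{lem:energy}
For every $v\in U$ and $a\in X$,
\begin{gather}
 K_a(Dv)_a^2\le A_a(v)\le A_a^+(v)
 \le K_a(Dv)_a^2+C\max_{M\ni a}\mu_M\sum_{F\ni a}|\jump v_F|^2,
 \label{eq:localenergy}\\
 A_a(v)\ge2\min_{M\ni a}\mu_M\,A_a^0(v).
 \label{eq:locallower}
\end{gather}
If $1\le\mu\le\bar\mu$, then $c(J+D^\trans KD)\le A\le C\bar\mu(J+D^\trans KD)$.
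\end{lemma}

\begin{proof}
The stress $I$ lies in $\widehat\Sigma_a$, and by \eqref{eq:V} its quotient in \eqref{eq:A}
equals $K_a(Dv)_a^2$. The form $A_a^+$ is the sum of this quotient and the supremum over
those $\tau$ with $(\Acal\tau,I)_{\D_a}=0$. For such $\tau$, a weighted mean of $\tr\tau$ with
positive weights is zero.

A stress in $\Sigma_a$ with zero deviator is a multiple of $I$, because adjacent subcells
share a traction. Hence for each $\tau$ there is a scalar $t$ with
$\norm{\tau-tI}_{\D_a}\le C\norm{\dev\tau}_{\D_a}$. The weighted mean of $\tr(\tau-tI)$ equals
$-dt$, so $|t|\le C\norm{\dev\tau}_{\D_a}$ whatever the weights are. Thus
$\norm\tau_{\D_a}^2\le C\max_{M\ni a}\mu_M\,(\Acal\tau,\tau)_{\D_a}$, and Cauchy--Schwarz gives
\eqref{eq:localenergy}. The inequality $\Acal\tau:\tau\le|\tau|^2/(2\mu)$ gives
\eqref{eq:locallower}. The last claim follows by summation and Lemma~\ref{lem:korn}.
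\end{proof}

\subsection{Stability of the reconstruction}

Although $D^\trans p$ does not control $p$ uniformly, it controls $Sp$ up to a constant.

\begin{lemma}[Exact recovery of face sums]
\label{lem:G}
The parameters in \eqref{eq:R} can be chosen so that $\G$ is applied in $O(N)$
operations and
\[
 |\G f|\le C\norm f_{-1},\qquad \G D^\trans p-Sp\in\R\one
 \qquad\text{for all }f\in U,\ p\in\R^X.
\]
\end{lemma}

\begin{proof}
On a bounded Lipschitz domain, every $\xi\in L^2$ of mean zero is the divergence of some
$w\in H_0^1(\Omega)^d$ with $\norm{\nabla w}_{L^2}\le C\norm\xi_{L^2}$
\cite[Section~III.3]{galdi}. The constant is invariant under dilation. If $\xi$ is
cellwise constant, the fluxes $y_F=\int_Fw\cdot n_F$ satisfy $\dv y=\xi$. The trace and
Poincar\'e inequalities on patches of bounded size give $|y|_1\le C|\xi|$. Also
$|\dv y|\le\sqrt d\,|y|_1$ for all $y\in Y_L$. So the spectrum of $Z$ on functions of mean
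zero lies in an interval $[c_1,c_2]\subset(0,\infty)$ independent of $L$.

Take $\omega=1/c_2$. Then $\widetilde\Rc_L=B_Y\dv^\trans Z^{-1}(I-(I-\omega Z)^t)$, and therefore
\[
 |\widetilde\Rc_L\xi|_1\le C_1|\xi|,\qquad
 |\xi-\dv\widetilde\Rc_L\xi|\le(1-c_1/c_2)^t|\xi|,
\]
with $C_1$ independent of $t$. Each fine normal component of a coarse Raviart--Thomas
field is a coarse component or the mean of two neighboring ones. Hence
$\norm{\Rc'_L}\le C_2(1+\norm{\Rc_{L-1}})$ for the operator norms from $|\cdot|$ to $|\cdot|_1$.
Choose $t$ with $C_2(1-c_1/c_2)^t\le1/2$. Then
\[
 \norm{\Rc_L}\le C_1+\tfrac12(1+\norm{\Rc_{L-1}}),
\]
so these norms are bounded. Each level makes one recursive call, and the cost is
$O(N)$.

Since $\norm{\bar y}_1\le|y|_1$, we obtain $|\pi|\le C\norm f_{-1}$. Since $J\le4dI$, also
$|f|\le C\norm f_{-1}$. This bounds $\G$. Finally, let $f=D^\trans p$ and $\pi'_M=p(M)/2$. By
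\eqref{eq:basic}, every $y\in Y_L$ satisfies
\[
 \pi'\cdot\dv y+f\cdot\bar y
 =\sum_{M,i}\bigl(p(F_i^+)y_{F_i^+}-p(F_i^-)y_{F_i^-}\bigr)=0 .
\]
Taking $y=\Rc_L\xi$ shows that $\pi-\pi'$ is constant. Now compare \eqref{eq:G} with
\eqref{eq:basic}.
\end{proof}

\subsection{Accuracy and cost of the dissection}

A \emph{ridge} is a lattice vertex if $d=2$ and a lattice edge if $d=3$. Multiplying
by a function of one coordinate perturbs face sums only by ridge sums. These are
controlled once the wirebasket values vanish.

\begin{lemma}[Wirebasket inequality]
\label{lem:wire}
Let $q$ be a function on the lattice points of $T=[0,m]^d$ that vanishes at every point
with at least two coordinates in $\{0,m\}$. Then, with an absolute constant,
\[
 \sum_{\text{ridges }G\subset T}q(G)^2\le Cm^2\log(2m)\sum_{F\subset T}q(F)^2 .
\]
\end{lemma}

\begin{proof}
Let $d=3$. Fix a direction and a unit lattice interval in that direction. The ridges
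$G_y$ spanning this interval are indexed by their transverse position
$y\in\{0,\dots,m\}^2$. Put $\phi(y)=(-1)^{y_1+y_2}q(G_y)$. Then $\phi(0)=0$. For neighbors
$y\sim y'$ we have $|\phi(y)-\phi(y')|=|q(F)|$, where $F$ is the face between the two ridges.
The planar discrete Sobolev inequality \cite[Chapter~4]{toselliwidlund} states that
\[
 \max_y|\phi(y)-\phi(0)|^2\le C\log(2m)\sum_{y\sim y'}|\phi(y)-\phi(y')|^2 .
\]
Sum over $y$, over the intervals and over the directions. Each face occurs twice. For
$d=2$ the vertices form a single such family.
\end{proof}

\begin{lemma}[One split]
\label{lem:split}
Let $Q$ be split in generation $k$. If $p_j\in\R^{X_{Q_j}}$, $j=1,2$, agree on
$\Gamma_Q\cap X_{Q_1}\cap X_{Q_2}$, then
\[
 \E_Q(\theta_1p_1+\theta_2p_2)\le(1+C\epsilon_k)\bigl(\E_{Q_1}(p_1)+\E_{Q_2}(p_2)\bigr).
\]
The constant is absolute. In particular, it does not depend on $V$ or $g$.
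\end{lemma}

\begin{proof}
Write $\E=\E_{Q_1}(p_1)+\E_{Q_2}(p_2)$, let $i$ be the direction of the split, and put
$q=p_1-p_2$ on the cells of the slab. On each cell $M\in\T_Q$ we have
\[
 \theta_1p_1+\theta_2p_2=\bar p^M+r^M,\qquad
 \bar p^M=\theta_1(x_M)p_1+\theta_2(x_M)p_2 .
\]
Here $r^M=(\theta_1-\theta_1(x_M))q$ in the slab, and $r^M=0$ outside it. Convexity of
$E_M(\cdot\,;g)$ and \eqref{eq:weights} give
\begin{equation}
 \sum_Mw_Q(M)E_M(\bar p^M;g)\le\E .
 \label{eq:convex}
\end{equation}

At the vertices of a slab cell, $\theta_1-\theta_1(x_M)=\pm1/(2H_k)$, with a sign that
depends only on $x_i$. The vertices of any face can be divided into two ridges on each
of which $x_i$ is constant. Therefore
\[
 E_M(r^M;0)\le CH_k^{-2}\Bigl(\sum_{\text{ridges }G\subset M}q(G)^2
      +\sum_{x\in M\cap X}V_xq_x^2\Bigr).
\]
The slab cells are partitioned into cubes $T$ of the lattice $m_k\Z^d$, and
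Lemma~\ref{lem:wire} applies to $q$ on each of them. By \eqref{eq:param},
$(m_k/H_k)^2\log(2m_k)\le\epsilon_k^4\epsilon_k^{-1/2}\le\epsilon_k^3$. Thus
\begin{equation}
 \sum_{M\subset T}E_M(r^M;0)\le C\epsilon_k^3\sum_{M\subset T}E_M(q;0)
 \le2C\epsilon_k^3\sum_{M\subset T}\bigl(E_M(p_1;g)+E_M(p_2;g)\bigr).
 \label{eq:tile}
\end{equation}

The weight $w_Q$ is nearly constant on $T$. Indeed, it is a product of at most $d$
factors $\theta+\epsilon_l$ from each generation $l\le k$. The logarithm of such a factor has
Lipschitz constant at most $1/(\epsilon_lH_l)$. Since $m_k\le m_l\le\epsilon_l^2H_l$, it varies by at
most $\epsilon_l$ on $T$. Hence $\max_Tw_Q\le C\min_Tw_Q$, and we may insert $w_Q$ in
\eqref{eq:tile}. Using $\epsilon_kw_Q\le w_{Q_j}$ and summing over $T$, we find
\[
 \sum_Mw_Q(M)E_M(r^M;0)\le C\epsilon_k^2\,\E .
\]
Together with \eqref{eq:convex}, the triangle inequality gives
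$\E_Q(\theta_1p_1+\theta_2p_2)^{1/2}\le(1+C\epsilon_k)\E^{1/2}$.
\end{proof}

\begin{lemma}[Quasi-optimality]
\label{lem:W}
For every positive diagonal $V$ and all $g$ and $p$, we have $E(\W g;g)\le CE(p;g)$ with
an absolute constant.
\end{lemma}

\begin{proof}
Let $\hat p$ be the minimizer in \eqref{eq:W}. The value of $\Pi_Q\hat p$ at $x$ is a convex
combination of the copies $p_x^\ell$ below $Q$. By admissibility, $\Pi_{Q_1}\hat p$ and
$\Pi_{Q_2}\hat p$ therefore satisfy the hypothesis of Lemma~\ref{lem:split}. Applying that
lemma at every node gives
\[
 E(\W g;g)\le\prod_k(1+C\epsilon_k)^d\sum_\ell\E_\ell(p^\ell).
\]
The restrictions of any $p\in\R^X$ to the leaves are admissible, and \eqref{eq:weights}
gives $\E_{Q_1}(p)+\E_{Q_2}(p)\le(1+2\epsilon_k)\E_Q(p)$. By minimality,
\[
 \sum_\ell\E_\ell(p^\ell)\le\prod_k(1+2\epsilon_k)^dE(p;g).
\]
Both products are bounded by \eqref{eq:param}.
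\end{proof}

\begin{lemma}[Cost of the dissection]
\label{lem:cost}
After a setup that is independent of $g$, the map $\W$ is applied in $O(N)$
operations. For $d=2$ the setup takes $O(N)$ operations. For $d=3$ it takes $O(N)$
operations with Strassen's algorithm and $O(N\log^{37}N)$ with classical elimination.
\end{lemma}

\begin{proof}
By \eqref{eq:param}, generation $k$ has at most $2^{d(k+1)}\le CN/s_k^d$ nodes. There are
$O(N)$ leaves, each of bounded size. The leaf weights and the coefficients of
$\Pi_{\rm root}$ are products of $d$ one-dimensional factors, which can be tabulated in
$O(s_0\log s_0)$ operations. Thus the leaf matrices, the right-hand side and the final
average cost $O(N)$.

We minimize by block elimination from the leaves to the root. Consider the quadratic
part of $\sum_{\ell\text{ below }Q}\E_\ell$ on the admissible families below $Q$, and let
$Z_Q$ be its Schur complement onto the common values on $\Gamma_Q$. We have
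$\Gamma_Q\cap X_{Q_j}\subset\Gamma_{Q_j}$, because $m_{k+1}$ divides $m_k$. The two subtrees
interact only through the common values on $\Gamma_Q$. So $Z_Q$ is obtained by assembling
$Z_{Q_1}$ and $Z_{Q_2}$ along $\Gamma_Q$ and eliminating the remaining unknowns. The
assembled matrix is positive definite. Since $m_k\ge\epsilon_k^3s_k/(2n_0)$, its order is at
most
\[
 |\Gamma_{Q_1}|+|\Gamma_{Q_2}|\le Cs_k^{d-2}(\log s_k)^{12}.
\]
For a positive definite matrix of order $n$, the required inverse and products cost
$O(n^\vartheta)$ operations. Here $\vartheta=3$ classically and $\vartheta=\log_27$ by
\cite{strassen}. Forward and backward substitution correspond to $\vartheta=2$. The total
cost is at most
\[
 CN\sum_ks_k^{(d-2)\vartheta-d}(\log s_k)^{12\vartheta}.
\]
As the $s_k$ decrease geometrically, the sum is bounded unless $d=\vartheta=3$. In that
case it is $O(\log^{37}N)$.
\end{proof}

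\subsection{Uniform condition-number bound}

The reconstruction and the dissection together give the map required in
\eqref{eq:dual}.

\begin{theorem}[Optimal preconditioning for arbitrary $\lambda$]
\label{thm:main}
Let $\Omega_0\subset\R^d$, $d\in\{2,3\}$, be a polycube, and let $\Omega=2^L\Omega_0$. Let the
cellwise coefficients satisfy $1\le\mu_M\le\bar\mu$ and $0\le\lambda_M<\infty$. Then the matrix
$B$ in \eqref{eq:B} is symmetric positive definite and
\[
 \kappa(BA)\le C\bar\mu .
\]
Algorithm~\ref{alg:B} takes $O(N)$ arithmetic operations. Its setup takes $O(N)$
operations, with Strassen's algorithm if $d=3$. All constants depend only on $\Omega_0$.
\end{theorem}

\begin{proof}
Fix $f$, let $p^*$ minimize $\Phi(f,\cdot)$, and put $r=f-D^\trans p^*$. By
Lemma~\ref{lem:G}, there is a scalar $\alpha^*$ with
\[
 g:=\G f=Sp^*+\alpha^*\one+\G r .
\]
Write $\alpha=\alpha(g)$ and $p=\Pc f$. The choice of $\alpha$ and Lemmas~\ref{lem:W}
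and~\ref{lem:G} give
\begin{align*}
 |g-\alpha\one-Sp|^2+p^\trans Vp
 &\le E\bigl(\W(g-\alpha^*\one);g-\alpha^*\one\bigr)\le CE(p^*;g-\alpha^*\one)\\
 &\le C\bigl(|\G r|^2+(p^*)^\trans Vp^*\bigr)\le C\Phi(f,p^*).
\end{align*}
Since $D^\trans=\partial S$ and $\partial\one=0$,
\[
 f-D^\trans p=r+\partial(g-\alpha\one-Sp)-\partial\G r .
\]
With \eqref{eq:basic} this yields $\Phi(f,p^*)\le\Phi(f,\Pc f)\le C\Phi(f,p^*)$. The form
$f^\trans Bf$ is equivalent to $\Phi(f,\Pc f)$, because $B_J$ is equivalent to $J^{-1}$. By
\eqref{eq:dual}, $B$ is equivalent to $(J+D^\trans KD)^{-1}$, and
Lemma~\ref{lem:energy} bounds the condition number.

Lemmas~\ref{lem:G} and~\ref{lem:cost} show that $\Pc$ is evaluated by $O(N)$ additions and
multiplications by precomputed scalars. Running these steps in transposed form and in
reverse order evaluates $\Pc^\trans$ in $O(N)$ operations.
\end{proof}

Conjugate gradients therefore reduce the energy error by a factor $\delta\le1/2$ in
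$O(N\sqrt{\bar\mu}\,\log(1/\delta))$ operations, whatever the distribution of $\lambda$.

\section{General polycubes and discontinuous shear moduli}
\label{sec:hard}

From now on $d=3$ and all constants are absolute. We consider two classes of
problems, each of which drops one hypothesis of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(I)] $\Omega$ is any polycube, and $(\mu,\lambda)=(1,\rho)$ is constant;
\item[(II)] $\Omega$ is a cube, and in each cell $(\mu,\lambda)$ equals $(1,\rho)$ or $(\chi,\chi\rho)$.
\end{enumerate}
Here $\rho,\chi\ge1$. We arrange a given linear system on a grid, realize it by spurious
pressure modes, and read its solution from one displacement.

\subsection{Grid systems}

A \emph{grid system} of shape $(k_1,k_2,k_3)$ is a system $\sH z=0$ with coefficients in
$\{0,1\}$ and a connected equation--variable incidence graph, together with the
following layout. The equations occupy distinct points of
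$\{1,\dots,k_1\}\times\{1,\dots,k_2\}$. Each variable $z_j$ has a height
$\zeta_j\in\{2,4,\dots,2k_3\}$, a direction in $\{1,2\}$, and a segment $I_j$ of this array in
that direction. The segment may be a single point, and it contains every equation in
which $z_j$ occurs. Variables of equal height have equal directions and disjoint
segments.

A matrix has \emph{width at most $k$} if its nonzero entries can be divided into at
most $k$ groups, each meeting at most $k$ rows and at most $k$ columns. A matrix with
$s$ nonzero entries has width at most $\lceil\sqrt s\,\rceil$. Division into square blocks
shows that every $n\times(n+1)$ matrix has width $O(n^{2/3})$.

\begin{lemma}[Layout of an integer system]
\label{lem:layout}
Let $\widetilde\sM$ be an integer matrix of width at most $k$, with entries of modulus less
than $2^\nu$ and a connected row--column incidence graph. Put $\Theta=Ck^34^\nu$. There is a
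grid system of shape $(O(k\nu),k,O(k\nu))$ and a subvector $\xi(z)$ of its variables such
that
\begin{enumerate}
\item[(a)] if $\widetilde\sM\xi=0$, then $\xi=\xi(z)$ for some $z\in\ker\sH$ with
$|z|_\infty\le\Theta|\xi|_\infty$;
\item[(b)] $|\widetilde\sM\xi(z)|_\infty\le\Theta|\sH z|_\infty$ for every $z$.
\end{enumerate}
Given the groups, it is constructed in $O((k\nu)^3)$ operations.
\end{lemma}

\begin{proof}
Number the groups. Give group $g$ a copy $\xi_j^g$ of each unknown whose column it
meets. For each row $i$ that it meets, introduce partial sums $\bar y_i^g,y_i^g$ and the
equation
\begin{equation}
 \bar y_i^g-y_i^g+\sum_{j:\,(i,j)\in g}\widetilde\sM_{ij}\xi_j^g=0 .
 \label{eq:partial}
\end{equation}
We omit $\bar y_i^g$ in the first group that meets row $i$, and $y_i^g$ in the last. For
successive groups $g,g'$ meeting a row or a column, impose the \emph{identification}
$y_i^g=\bar y_i^{g'}$ or $\xi_j^g=\xi_j^{g'}$. Let $\xi(z)$ consist of the first copies.

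For each variable $w$ introduced so far, put $w_0^+=w$ and add, for $0\le l<\nu$,
\begin{equation}
 w_l^++w_l^-=0,\qquad w_l^++w_l^\circ=0,\qquad w_l^-+w_l^\circ+w_{l+1}^+=0 .
 \label{eq:double}
\end{equation}
These equations force $w_l^\pm=\pm2^lw$. Binary expansion of the coefficients now turns
\eqref{eq:partial} into a sum of distinct variables. Each group has $O(k\nu)$ variables
and equations. Place its equations at points $(i,g)$ with $i>8k$.

The identifications form a multigraph on the groups of degree at most $4k$. Color its
edges greedily with at most $8k$ colors, so that edges sharing a group have different
colors. Replace an identification $w=w'$ of color $c$ between $g$ and $g'$ by
$w+w''=0$ at $(c,g)$ and $w''+w'=0$ at $(c,g')$, where $w''$ is a new variable. The
variables of group $g$ now occur only on the line $(\cdot,g)$. The at most $k$ new
variables of color $c$ occur only on the line $(c,\cdot)$. Taking these lines as segments,
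$O(k\nu)$ heights suffice. Each step preserves connectedness.

In (a), every variable is a component of $\xi$ or a partial row sum, multiplied by a
factor of modulus at most $2^\nu$. A row has at most $k^2$ nonzero entries, which gives
the bound. For (b), let $e=|\sH z|_\infty$. Then $|w_l^\pm\mp2^lw|\le C2^le$, so
\eqref{eq:partial} holds up to $Ck2^\nu e$. Each identification holds up to $2e$, so
copies of one unknown differ by at most $2ke$. Now sum \eqref{eq:partial} over $g$.
\end{proof}

\subsection{Realization by spurious modes}

A \emph{block} is a cube of the lattice $2\Z^3$, consisting of eight cells. In this
subsection we measure lengths in blocks and name each block by its lowest corner.
Given a grid system, put $T=2k_3+2$. For an equation at $(i,j)$ use coordinates relative
to $(8i,8j,0)$. The domain $\Omega_\sH$ consists of the following blocks; see
Figure~\ref{fig:ladder}.
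\begin{itemize}
\item Each equation has a \emph{ladder}: the blocks $(x_1,0,x_3)$ with $|x_1|\le1$ and
$0\le x_3\le T$. The \emph{windows} $(0,0,\zeta_j)$ are omitted for the variables $z_j$ that
occur in the equation.
\item Each ladder has a \emph{handle}: the blocks $(0,x_2,0)$ and $(0,x_2,T)$ with
$1\le x_2\le4$, and $(0,4,x_3)$ with $0\le x_3\le T$.
\item Each variable $z_j$ has two \emph{buses}, which are straight rows of blocks at
height $\zeta_j$. In global coordinates they run along $8I_j\pm(3,2)$ for direction $1$, and
along $8I_j\pm(3,0)$ for direction $2$.
\item At each window, two \emph{links} of height $\zeta_j$ join the ladder to the buses.
They occupy the horizontal positions $\pm(2,0)$, $\pm(3,0)$, $\pm(3,1)$ for direction $1$,
and $\pm(2,0)$ for direction $2$.
\end{itemize}

\begin{figure}[H]
\centering
\begin{tikzpicture}[scale=0.42,every node/.style={font=\small}]
 \foreach \z in {0,...,8}{\foreach \x in {-1,0,1}{
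   \draw[fill=blue!12] (\x,\z) rectangle +(1,1);}}
 \foreach \z in {2,6}{
   \draw[fill=white] (0,\z) rectangle +(1,1);
   \foreach \x in {-2,2}{\draw[fill=black!12] (\x,\z) rectangle +(1,1);}
   \foreach \x in {-3,3}{\draw[fill=red!30] (\x,\z) rectangle +(1,1);}
   \node[left] at (-3,\z+0.5) {minus bus};
   \node[right] at (4,\z+0.5) {plus bus};}
\end{tikzpicture}
\caption{The ladder of an equation with two variables of direction $2$, in the
$(x_1,x_3)$-plane. The buses are perpendicular to the page. The handle joins the two
ends of the middle column behind the page.}
\label{fig:ladder}
\end{figure}

Apart from the stated junctions, these pieces are separated by at least one block.
At each block corner, the blocks present form a single block, two blocks sharing a
face, a planar L, a $2\times2$ square, or such a square with one further block. The last
case occurs where a handle is attached. In each case the boundary is locally a
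Lipschitz graph in a diagonal direction. The incidence graph is connected, so
$\Omega_\sH$ is a polycube. It fits in a box of size $O(k_1)\times O(k_2)\times O(k_3)$.

For $p\in\R^X$, the \emph{increment} of $p$ along a block edge is the difference of its
values at the two endpoints, taken in the positive direction. Fix one vertical block
edge in each bus. Let $z_j(p)$ be the increment on the plus bus of $z_j$ minus the
increment on its minus bus.

\begin{lemma}[Spurious modes solve the grid system]
\label{lem:realize}
On $\Omega_\sH$ the following statements hold.
\begin{enumerate}
\item[(a)] For every $z\in\ker\sH$ there is $p\in\ker D^\trans$ with $z(p)=z$ and
$|p|_\infty\le N|z|_\infty$.
\item[(b)] Every $p\in\R^X$ satisfies $|\sH z(p)|_\infty\le CN|D^\trans p|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) we construct a continuous function $q$ that is affine on each block. Let
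$\langle t\rangle=\min\{1,\max\{0,t\}\}$. On a ladder put
\[
 q=\langle x_1\rangle\,\phi(x_3),\qquad \phi(x_3)=\sum_jz_j\langle x_3-\zeta_j\rangle,
\]
where $j$ runs over the variables of the equation. Both factors vary on the same block
only at a window, so $q$ is affine on the blocks that are present. The equation says
that $\phi$ vanishes on the top layer, and it vanishes on the bottom layer by definition.
We may therefore put $q=0$ on the handles, and also on the minus links and buses. On the
plus bus and plus links of $z_j$ put $q=z_j(x_3-\zeta_j)$, and on each block $(2,0,\zeta_j)$ add
$(3-x_1)\phi(\zeta_j)$. This term restores continuity at $x_1=2$ and vanishes at $x_1=3$.

Let $p$ be $q$ times the checkerboard sign of the cell vertices that equals one at the
block corners. Up to sign, each face sum of $p$ is a mixed difference of an affine
function. Hence $Sp=0$ and $D^\trans p=0$. The other two claims are immediate.

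For (b), let $e=|D^\trans p|_\infty$. By \eqref{eq:basic}, two face sums of one cell differ by
at most $e$. Face sums of adjacent cells thus differ by at most $2e$. Suppose that a block
face has corner values $p_{00},p_{10},p_{01},p_{11}$ and consists of the cell faces
$F_{00},F_{10},F_{01},F_{11}$. Then
\[
 p_{00}-p_{10}-p_{01}+p_{11}=p(F_{00})-p(F_{10})-p(F_{01})+p(F_{11}).
\]
So the increments on opposite edges of a block face differ by at most $4e$. Consider a
face-connected chain of $l$ blocks in one layer normal to the $i$th axis. Along it, the
increments in direction $i$ vary by at most $8le$.

Now fix a ladder, and consider the square in the plane $x_2=0$ that bounds the window
of $z_j$. The increments on its four sides satisfy
\[
 \text{top}-\text{bottom}=\text{right}-\text{left}.
\]
Chains through the links and buses compare the right-hand side with $z_j(p)$. The
middle column compares the top of each window with the bottom of the next. The middle
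column and the handle, which lie in one layer, compare the top of the last window with
the bottom of the first. On summing over the windows, the left-hand sides cancel up to
these errors. The chains have total length $O(N)$, so $|\sum_jz_j(p)|\le CNe$.
\end{proof}

As a first consequence, consider the inf--sup constant with all spurious modes
removed,
\[
 \beta(\Omega)=\min\{\norm{D^\trans p}_{-1}:\ p\perp\ker D^\trans,\ |p|=1\}.
\]

\begin{corollary}[Exponentially small inf--sup constants]
\label{cor:beta}
There are three-dimensional polycubes with arbitrarily large $N$ and
$\beta(\Omega)\le2^{-cN}$.
\end{corollary}

\begin{proof}
Place the equation $w_0^+=0$, followed by the equations \eqref{eq:double} for $0\le l<n$,
consecutively on one line. One height for each of the types $+,-,\circ$ suffices, so $N$
is proportional to $n$. Since $\ker\sH=\{0\}$, Lemma~\ref{lem:realize}(b) shows that
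$z(\cdot)$ vanishes on $\ker D^\trans$.

The values $w_l^+=-w_l^-=-w_l^\circ=2^l$ violate only the first equation. Apply the
construction of Lemma~\ref{lem:realize}(a) to them, using the ladder values where the
first handle is attached. Then $D^\trans p$ is bounded by a constant and supported in one
block. Since $|v|\le N\norm v_1$, we get $\norm{D^\trans p}_{-1}\le CN$. One component of
$z(p)$ equals $2^n$ and involves four values of $p$. So the distance from $p$ to
$\ker D^\trans$ is at least $2^{n-1}$.
\end{proof}

\subsection{Reduction to one elasticity solve}

For class (I) take $\Omega=\Omega_\sH$. For class (II) let $\Omega$ be a cube of blocks that
contains $\Omega_\sH$ with a margin of at least one block, and put the stiff material
outside $\Omega_\sH$. In both cases $N$ is the number of cells of $\Omega$. Let $D'$ and $K'$ be
the parts of $D$ and $K$ that belong to the vertices of $\Omega_\sH$. By \eqref{eq:V} and
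\eqref{eq:localenergy},
\begin{equation}
 A=A'+(D')^\trans K'D',\qquad A'\ge0,\qquad c\rho I\le K'\le C\rho I .
 \label{eq:Aprime}
\end{equation}

\begin{lemma}[The stiff phase acts as a clamp]
\label{lem:clamp}
In class \textup{(II)} let $\chi=C_0N^5\rho$ with a sufficiently large constant $C_0$. Then,
in both classes,
\begin{align}
 v^\trans A'v&\le C|v|^2&&\text{if $v$ is supported in }\Omega_\sH,\label{eq:P1}\\
 \sum_{M\not\subset\overline\Omega_\sH}|v_M|^2&\le\rho^{-1}v^\trans A'v&&\text{for all }v\in U.
 \label{eq:P2}
\end{align}
\end{lemma}

\begin{proof}
In class (I), \eqref{eq:P1} follows from \eqref{eq:localenergy}, and the sum in
\eqref{eq:P2} is empty.

In class (II), let $v$ be supported in $\Omega_\sH$. Then $b_a(\tau,v)$ depends only on the
restriction of $\tau$ to $\Omega_\sH$. Dropping the symmetry constraint and the compliance
of the stiff subcells bounds $A_a(v)$ by the form $A_a^+(v)$ of class (I). By
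\eqref{eq:V}, the weight $K_a$ of class (I) exceeds that of class (II) by a factor of at
most $1+7/\chi$. Their difference is at most $C\rho/\chi\le C$, and
\eqref{eq:localenergy} gives \eqref{eq:P1}.

Every stiff block is joined to $\partial\Omega$ by a face-connected chain of stiff blocks.
This is clear in the layers outside $0\le x_3\le T$. It is also clear in the odd layers,
where $\Omega_\sH$ consists of isolated groups of one or three blocks. In the remaining
layers, a stiff block other than a window has a stiff block above it. A window is
adjacent to the stiff block $(0,-1,\zeta_j)$.

The centers of the blocks of such a chain, of their common faces and of one outer
face form a lattice path $a_0,\dots,a_l$ with $a_0\in\partial\Omega$ and $l\le N$. All cells at
these vertices are stiff. By \eqref{eq:locallower}, $A^0_{a_i}(v)\le\gamma^2$ with
$\gamma^2=v^\trans A'v/\chi$. Let $r_i$ be the rigid motions in \eqref{eq:localkorn}, so that
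$r_0=0$. Consecutive vertices share four cells whose centers form a unit square, and
$|r_{i+1}-r_i|\le C\gamma$ at these centers. Hence $|r_{i+1}-r_i|\le CN\gamma$ on $\Omega$. It follows
that $|v_M|\le CN^2\gamma$ on every stiff cell, and summation gives \eqref{eq:P2}.
\end{proof}

\begin{theorem}[Reduction of general linear systems]
\label{thm:hard}
Let $\sM x=\sfb$, with $\sfb\ne0$, be an integer system whose entries have modulus less than
$2^\nu$. Suppose that $[\sM,-\sfb]$ is given with groups that exhibit width at most $k$, and
that some solution satisfies $|x|_\infty\le R$ for a given $R\ge1$. Let $0<\varepsilon<1$.

In each of the classes \textup{(I)} and \textup{(II)} there are a problem $Au=f$ with
$N=O((k\nu)^3)$ cells and a tolerance $\delta$ with the following properties. The Lam\'e
coefficients and $1/\delta$ are at most $(2^\nu kR/\varepsilon)^C$. Any $\tilde u$ with
$\norm{u-\tilde u}_A\le\delta\norm u_A$ yields a vector $\tilde x$ with
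\[
 |\sM\tilde x-\sfb|_\infty\le\varepsilon .
\]
Constructing the problem and recovering $\tilde x$ take $O((k\nu)^3)$ arithmetic
operations.
\end{theorem}

\begin{proof}
Discard the components of the incidence graph of $\widetilde\sM=[\sM,-\sfb]$ that do not
contain the last column, and set their unknowns to zero. Apply
Lemma~\ref{lem:layout}, and form the problem of Lemma~\ref{lem:clamp}. Let $\psi$ be the
vertex function on $\Omega_\sH$ for which $\psi\cdot p$ is the last component of $\xi(z(p))$. It
has four nonzero entries, each equal to $\pm1$. Define
\[
 f=(D')^\trans K'\psi,\qquad u=A^{-1}f,\qquad p=K'(\psi-D'u).
\]
By \eqref{eq:Aprime},
\begin{equation}
 A'u=(D')^\trans p,\qquad
 \eta:=\psi\cdot p=p^\trans(K')^{-1}p+u^\trans A'u .
 \label{eq:eta}
\end{equation}

We first show that $\eta$ is large. Apply parts (a) of Lemmas~\ref{lem:layout}
and~\ref{lem:realize} to $\xi=(x,1)$. They give $p^*$ such that $\psi\cdot p^*=1$,
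$|p^*|\le\Lambda:=CN^2\Theta R$, and $(D')^\trans p^*=0$ on the cells of $\Omega_\sH$. From
\eqref{eq:Aprime}, \eqref{eq:P2} and \eqref{eq:eta},
\[
 1=p^\trans(K')^{-1}p^*+u\cdot(D')^\trans p^*\le C\Lambda(\eta/\rho)^{1/2},
\]
so $\eta\ge c\rho/\Lambda^2$.

Next, $p/\eta$ is nearly a spurious mode of $\Omega_\sH$. If $v$ is supported in $\Omega_\sH$,
then \eqref{eq:P1} gives $v\cdot(D')^\trans p=v^\trans A'u\le C|v|\eta^{1/2}$. Thus
\[
 |(D')^\trans p|_\infty\le C\eta^{1/2}\le C\Lambda\rho^{-1/2}\eta\qquad\text{on }\Omega_\sH .
\]

Finally, put $\tilde p=K'(\psi-D'\tilde u)$. The identity $\norm u_A^2=\psi^\trans K'D'u$ implies
$\norm u_A\le C\rho^{1/2}$. Therefore
\[
 |\tilde p-p|\le C\rho^{1/2}\norm{u-\tilde u}_A\le C\delta\rho\le C\delta\Lambda^2\eta .
\]
Take $\rho=\delta^{-2}$. If $\delta\Lambda^2$ is below a small constant, then $\psi\cdot\tilde p\ge\eta/2$.
The function $\hat p=\tilde p/(\psi\cdot\tilde p)$ then satisfies
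$|(D')^\trans\hat p|_\infty\le C\delta\Lambda^2$ on $\Omega_\sH$. Write $\xi(z(\hat p))=(\tilde x,1)$. Parts (b) of
Lemmas~\ref{lem:layout} and~\ref{lem:realize} give
\[
 |\sM\tilde x-\sfb|_\infty\le C\Theta N\Lambda^2\delta .
\]
The choice $\delta=c\varepsilon/(\Theta N\Lambda^2)$ gives the accuracy and the parameter bounds. Apart
from the layout, the construction and the recovery take a bounded number of operations
per cell.
\end{proof}

\begin{corollary}[Consequences of a uniformly fast solver]
\label{cor:hard}
Let $\alpha\ge1$. Suppose that all problems of class \textup{(I)}, or all problems of class
\textup{(II)}, can be solved to relative energy error $\delta$ in
$N^\alpha\log^{O(1)}(N\max\lambda/\delta)$ operations. Consider consistent integer systems whose
entries, and one of whose solutions, are bounded by a fixed polynomial in the size of
the system. They can be solved to residual $\varepsilon$ in
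\[
 s^{3\alpha/2}\log^{O(1)}(s/\varepsilon)\qquad\text{or}\qquad n^{2\alpha}\log^{O(1)}(n/\varepsilon)
\]
operations if they have $s$ nonzero entries or size $n\times n$, respectively.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:hard} with $k=O(\sqrt s)$ or $k=O(n^{2/3})$. In both cases $\nu$ is
logarithmic in the size of the system.
\end{proof}

If Theorem~\ref{thm:main} held with constants independent of $\Omega_0$, or independent of
$\bar\mu$, the corollary would apply with $\alpha=1$. (The side of the cube in class (II) may
be taken to be a power of two.) Any $\alpha<4/3$ would already give a subquadratic
algorithm for sparse systems.

The reduction for class (I) also applies to the trilinear finite element with one-point
integration of the volumetric term. Take as elements the unit cubes centered at the
vertices of $\Omega_\sH$, and clamp the boundary of their union. A cell outside $\Omega_\sH$ has
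the center of an absent block as a vertex. So the interior nodes are exactly the cell
centers of $\Omega_\sH$. The stiffness matrix is $A'+(\rho/16)D^\trans D$ with $0\le A'\le CI$, and
the proof of Theorem~\ref{thm:hard} used no other property of $A$.

\section{Concluding remarks}

The spurious pressure modes govern both results. In a three-dimensional box of side $s$
they have $O(s)$ degrees of freedom, few enough to be eliminated exactly on every scale.
This gives a linear-cost solver on a fixed polycube for arbitrary $\lambda$ and bounded
shear contrast. When the domain or a stiff phase has structure on the scale of the
grid, the same modes can carry an arbitrary integer linear system. The reduction uses
this feature of the discretization and says nothing about inf--sup stable schemes.

The parameters of the dissection were chosen to make the product over the levels
converge. Finding efficient values for practical grids, and studying the effect of
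rounding errors, are open tasks. Traction boundary conditions and non-Cartesian grids
also lie outside the present analysis.

\end{document}
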